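# Wide Bayesian tree ensembles are both adaptive and tractable: minimax rates for the BART sampler in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of Bayesian additive regression trees (BART) is known to adapt to smoothness, sparsity and additive structure. Whether the backfitting sampler can deliver such rates in polynomial time has remained open. We show that it can, if the prior uses many small and weak trees. With as many trees as observations, the sampler mixes in polynomial time on *every* dataset, including its update of the noise variance. Under the same prior, its output satisfies an oracle inequality on every design. This gives adaptive minimax rates, up to logarithms, for high-dimensional sums of piecewise Hölder functions of a bounded number of variables. It also gives them for multivariate functions of bounded variation, where linear smoothers are not even uniformly consistent.

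## 1 Introduction

BART (Chipman et al., 2010) is a standard tool for nonparametric regression. Its theory has two largely disconnected parts: (a) statistical results, which assume exact posterior samples, and (b) computational results, which treat simplified samplers on restricted data. We ask whether a single prior can give adaptive minimax rates *and* a polynomial mixing time for the backfitting sampler.

On the *statistical* side, suitable BART priors adapt to unknown Hölder smoothness, relevant variables and additive structure (Ročková & van der Pas, 2020), and to piecewise anisotropic smoothness (Jeong & Ročková, 2023).

On the *computational* side, much of the evidence is negative. A single tree can mix exponentially slowly (Ronen et al., 2022; Kim & Ročková, 2023), and hitting times for small ensembles grow with the sample size (Tan et al., 2024). The positive results in these papers do not cover a full smoothness class (Table 1). Tan et al. also explain why the backfitting chain itself resists standard techniques, and analyse a modification of it.

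| | sampler | data | guarantee |
|---|---|---|---|
| Ročková & van der Pas; Jeong & Ročková | none | Hölder-type classes | adaptive rates |
| Kim & Ročková | one dyadic tree, known noise | univariate step functions with a signal gap | polynomial mixing |
| Tan et al., theorem 7.1 | leaves integrated out, fixed noise | additive truth, fixed discrete covariate space | fast mixing with twice as many trees as there are tree structures |
| **this paper** | backfitting, unknown noise | any data for mixing, any design for rates | polynomial mixing and adaptive rates |

*Table 1: Positive results for Bayesian trees.*

We answer the question affirmatively. Once the leaf values and noise variance are integrated out, weak trees interact through an almost negative semidefinite matrix. This yields a spectral gap even when the posterior is far from the prior (Section 2). The same prior acts on regression functions like an $\ell^1$ penalty over boxes, which yields adaptivity (Section 3).

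For example, suppose the truth is $s$-Hölder, $s\le1$, in $d_0$ unknown variables out of $p$, where $2\le d_0\le d$ and only $d$ is known. After $(np)^{O(d)}$ sweeps, the current sample has mean squared error $n^{-2s/(2s+d_0)}$ up to logarithms.

### 1.1 Assumptions and notation

We observe inputs $x_1,\dots,x_n\in[0,1]^p$ and responses $y\in\mathbb R^n\setminus\{0\}$, with $n\ge4$. Functions are identified with their vectors of values on the inputs. The symbols $c,C$ denote positive universal constants.

Let $\mathcal T$ be the set of binary trees with axis-aligned splits at observed values, no empty leaf, and at most $L:=2d+1$ leaves. Let $\mathcal B$ be the set of their leaves, viewed as subsets of $\{1,\dots,n\}$. Every nonempty box constraining at most $d$ coordinates belongs to $\mathcal B$: cut off the points outside it one face at a time, skipping faces that remove nothing.

Put $\varphi_B:=1_B/\sqrt{|B|}$. For $t\in\mathcal T$, let $U_t$ have one column $\sqrt g\,\varphi_B$ for each leaf $B$ of $t$. The model with $m$ trees is
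$$
y\sim\mathcal N(f,\sigma^2I),\qquad f=\sum_{j=1}^mU_{T_j}\beta_j,\qquad T_j\overset{\text{iid}}\sim\pi,\qquad \beta\mid T,\sigma\sim\mathcal N(0,\sigma^2I),\qquad p(\sigma)\propto\frac1\sigma .
$$
Thus a leaf $B$ has prior variance $g\sigma^2/|B|$, which is Zellner's $g$-prior. We write $\mu$ for the posterior of $(T,\beta,\sigma)$.

The **backfitting sampler** starts with one-leaf trees and $\beta=0$. A sweep first draws $\sigma$ from its full conditional. Then, for $j=1,\dots,m$, it does the following:

1. It updates $T_j$ by a Metropolis–Hastings step, with only $\beta_j$ integrated out.
2. It draws $\beta_j$ from its full conditional.

The proposal $q$ includes the usual grow and prune moves, and may include others. As is customary in mixing bounds, it is lazy: $q(t,t)\ge1/2$.

Let $\Lambda\ge\log(mL)$ be such that $\pi(t)\ge e^{-\Lambda}$ for all $t$, and $q(t,t')\ge e^{-\Lambda}$ for all grow and prune moves. For a sufficiently small universal $c_0>0$, we assume:

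- **(A1) Many trees:** $m\ge n$.
- **(A2) Weak trees:** $\kappa:=gL\le c_0/\Lambda^2$.
- **(A3) Rare root splits:** the one-leaf tree has prior probability at least $1-1/m$.

Our **reference prior** has $m=n$ and equality in (A2) and (A3). Given that its root splits, a tree follows the branching process of Chipman et al. (1998), conditioned to lie in $\mathcal T$. With the usual uniform proposals, we can take $\Lambda=O(d\log(np))$. The tuning depends only on $n$, $p$ and $d$.

## 2 Many weak trees mix on every dataset

### 2.1 Integrating out the leaves

Hron et al. (2022) analyse wide Bayesian neural networks by whitening the conditionally Gaussian readout. The remaining parameters then follow their prior, weighted by the Gaussian process marginal likelihood of an empirical kernel. We use this decomposition for the leaf values, and also integrate out $\sigma$.

For any list of trees $S$, define
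$$
A_S:=I+\sum_{t\in S}U_tU_t^\top,\qquad Q_S:=y^\top A_S^{-1}y,\qquad \ell(S):=-\tfrac12\log\det A_S-\tfrac n2\log Q_S .
$$
The marginal posterior of the trees is
$$
\nu(T)=Z_0^{-1}e^{\ell(T)}\prod_j\pi(T_j). \tag{1}
$$
The standardised residual, and its largest correlation with a tree, are
$$
v_S:=\sqrt{n/Q_S}\;A_S^{-1}y,\qquad a(S):=\max_{t\in\mathcal T}\|U_t^\top v_S\| .
$$
We call $a(S)$ the *score*.

### 2.2 Interpreting the tree posterior

In the infinite-width limit with fixed data, the weight in the analogue of (1) becomes constant. We cannot rely on this, since adaptation requires the data to change the law of the trees. We instead control the *second differences*
$$
J_{jk}(T):=\ell(T)-\ell(T_{-j})-\ell(T_{-k})+\ell(T_{-jk}),\qquad j\ne k, \tag{2}
$$
where the subscripts indicate deleted trees. When $a(T)^2=O(\Lambda)$, we show that
$$
J_{jk}\approx-z_j^\top\bigl(I-\tfrac12uu^\top\bigr)z_k
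$$
for short vectors $z_j$ and a unit vector $u$.

The identity term is a repulsion, because trees compete to explain the same residual. The rank-one term is an attraction, because a good tree lowers $\sigma$ and so makes other good trees more valuable. The attraction is at most half of the repulsion.

When the score is large, this expansion is unavailable. However, some new tree would then greatly improve the fit, while at least half of the current trees are cheap to replace. Such states cannot trap the chain.

### 2.3 Polynomial mixing

These two facts give a dimension-free Poincaré inequality. All proofs are in Appendix A.

**Proposition 2.1.** Assume (A1) and (A2).

Then, for every dataset and every $F:\mathcal T^m\to\mathbb R$,
$$
\operatorname{Var}_\nu F\le4\sum_{j=1}^m\mathbb E_\nu\operatorname{Var}_\nu(F\mid T_{-j}).
$$

This concerns an idealised chain that resamples whole trees with all continuous parameters integrated out. Our first main result transfers it to backfitting.

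**Theorem 2.2.** Assume (A1) and (A2), and let $\delta\in(0,1)$.

Then, for every dataset, the law of the backfitting sampler after $N\ge e^{C\Lambda}\log(2/\delta)$ sweeps is within total variation distance $\delta$ of $\mu$. For the reference prior, $(np)^{O(d)}\log(2/\delta)$ sweeps suffice.

There is no condition on the design, the size of $y$, or the signal-to-noise ratio.

## 3 Adaptive rates for the sampler

### 3.1 An oracle inequality

No single weak tree can fit a strong signal, but several copies can. Informally, producing $\theta\varphi_B$ from $k$ copies costs $k\Lambda+\theta^2/(2kg\sigma^2)$ in log prior probability. The best $k$ gives a cost of order $\lambda|\theta|/\sigma$, where
$$
\lambda:=\sqrt{\Lambda/g}.
$$
For the reference prior and fixed $d$, $\lambda=O(\log^{3/2}(np))$. Our second main result turns this calculation into a guarantee.

**Theorem 3.1.** Let $y=f_0+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma_0^2I)$, on any fixed design, and define
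$$
\Delta:=\min_{\theta\in\mathbb R^{\mathcal B}}\Bigl\{\bigl\|f_0-\sum_B\theta_B\varphi_B\bigr\|^2+\sigma_0\lambda\|\theta\|_1\Bigr\}+\sigma_0^2\Lambda .
$$
Assume (A1)–(A3), and $\Delta\le c_1n\sigma_0^2$ for a small universal $c_1>0$. Let $(f,\sigma)$ be the state of the sampler after any fixed number $N\ge e^{C\Lambda}$ of sweeps.

Then, with probability at least $1-Ce^{-\Lambda}$ over the noise and the sampler,
$$
\|f-f_0\|^2\le C\Delta,\qquad \frac{\sigma_0}2\le\sigma\le2\sigma_0,\qquad 
\Bigl|\frac1{|B|}\sum_{i\in B}(f-f_0)(x_i)\Bigr|\le\frac{C\sigma_0\lambda}{\sqrt{|B|}}\quad\text{for all }B\in\mathcal B .
$$

The condition on $\Delta$ only excludes cases where the bound on the mean squared error would be at least of order $\sigma_0^2$. The last conclusion says that averages over all subgroups in $\mathcal B$ are estimated simultaneously at nearly the parametric rate.

### 3.2 Smoothness classes

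For $\gamma\ge1$, call $h1_D$ a *$\gamma$-component* if $D$ is a box, both $h$ and $D$ depend only on a set $V$ of at most $d$ coordinates, and
$$
|h|\le1,\qquad |h(x)-h(x')|\le\sum_{i\in V}|x^{(i)}-x'^{(i)}|^{s_i},\qquad s_i\in(0,1],\qquad \sum_{i\in V}\frac1{s_i}\le\gamma .
$$
Let $\mathcal F(\gamma,R)$ consist of the finite linear combinations of $\gamma$-components whose coefficients have $\ell^1$ norm at most $R$. Different components may use different variables, boxes and exponents.

**Corollary 3.2.** Fix $d,\gamma,R,\sigma_0$, use the reference prior, and assume $\log p=n^{o(1)}$.

Then, uniformly over designs and $f_0\in\mathcal F(\gamma,R)$, the state after $(np)^{O(d)}$ sweeps satisfies
$$
\tfrac1n\|f-f_0\|^2=O\bigl(n^{-2/(2+\max\{\gamma,2\})}\log^{5/2}(np)\bigr)
$$
with probability $1-O(1/n)$. No estimator has a better worst-case power of $n$ if $\gamma\ge2$, or if $p\ge\sqrt n$.

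An $s$-Hölder function of $d_0$ variables has $\gamma=d_0/s$. Hence the rate is minimax for every single Hölder ball, isotropic or not, with exponents at most one and $2\le d_0\le d$.

For a single *univariate* component with $s>1/2$, our bound stops at $n^{-1/2}$. This is optimal for high-dimensional sums of such components, but falls short of the minimax rate for one of them.

The sampler also adapts to spatial inhomogeneity. On a lattice, let $\operatorname{TV}(f_0)$ be the sum of the absolute differences of $f_0$ across lattice edges.

**Corollary 3.3.** Fix $d,R,\sigma_0$ and use the reference prior. Let the design be a regular lattice of dimension $2\le p\le d$ whose side is a power of two. Assume $\operatorname{TV}(f_0)\le Rn^{1-1/p}$, and that the average of $f_0$ lies in $[-R,R]$.

Then the state after $n^{O(d)}$ sweeps satisfies $\frac1n\|f-f_0\|^2=O(n^{-1/p}\log^{5/2}n)$ with probability $1-O(1/n)$.

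On this class the minimax rate is $n^{-1/p}$ up to logarithms, while every linear smoother has worst-case risk bounded away from zero (Sadhanala et al., 2016). The rapidly mixing ensemble therefore outperforms Gaussian process regression with any fixed kernel and noise variance.

## 4 Other related work

BART approaches a Gaussian process when the number of trees grows under its default scaling (McCartan & Huang, 2026). That limit is easy to compute, but Corollary 3.3 shows that it does not describe our regime. For neural networks, the benefit of width for sampling is studied by Hron et al. (2022) and Tiwary et al. (2026).

Both $g$-priors and polynomially small split probabilities appear in Kim & Ročková (2023), who take $g=n$ and one tree. Optimisation-based trees have long been known to attain adaptive rates efficiently (Donoho, 1997); our question concerns the Bayesian sampler. The domination of attraction by repulsion in Section 2.2 parallels the convex parametrisation of the lasso with unknown variance (Städler et al., 2010).

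We bound the spectral gap by expanding the square of the generator. This is the discrete Bochner method of Boudou et al. (2006). One-sided spectral conditions for repulsive systems are due to Kondratiev et al. (2013) and Chen et al. (2025). The closest argument is that of Wang (2026), who combines the method with a two-spin inequality for Ising models. Lemma A.4 plays that role for general alphabets. Because our spectral condition holds only on part of the state space, we add an eigenfunction decay estimate in the style of Agmon (1982), and a continuity argument.

## 5 Conclusion

We have shown that one BART prior gives (1) polynomial mixing of backfitting on every dataset, and (2) adaptive, nearly minimax estimation. The sampler needs no new moves, tempering or warm start.

The prior is not the software default: it caps the number of leaves, scales leaf variances by leaf size, and satisfies (A1)–(A3). The degree of our polynomial is large, and we have not optimised it. Errors are measured at the design points, as is usual in the contraction theory for BART.

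## References

- Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton.
- Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.*
- Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
- Boudou, A.-S., Caputo, P., Dai Pra, P., Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*
- Chen, X., Chen, Z., Chen, Z., Yin, Y., Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.
- Chipman, H., George, E., McCulloch, R. (1998). Bayesian CART model search. *JASA.*
- Chipman, H., George, E., McCulloch, R. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.*
- Donoho, D. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.*
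- Hron, J., Novak, R., Pennington, J., Sohl-Dickstein, J. (2022). Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. *ICML.*
- Jeong, S., Ročková, V. (2023). The art of BART. *JMLR.*
- Kim, J., Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.
- Kondratiev, Y., Kuna, T., Ohlerich, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.*
- Lawler, G., Sokal, A. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS.*
- Lovász, L., Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms.*
- McCartan, C., Huang, M. (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.
- Ročková, V., van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.*
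- Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J., Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.
- Sadhanala, V., Wang, Y.-X., Tibshirani, R. (2016). Total variation classes beyond 1d. *NeurIPS.*
- Städler, N., Bühlmann, P., van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST.*
- Tan, Y. S., Ronen, O., Saarinen, T., Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: an asymptotic analysis. arXiv:2406.19958.
- Tiwary, N., Jhajharia, M., Banerjee, A. (2026). Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Wang, S. (2026). Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

## A Proofs

Throughout, $\Lambda\ge\log m>1$ and $\|U_t\|_F^2\le\kappa$. Set $a_*:=8\sqrt\Lambda$. By (A2), $\kappa a_*^4$ is as small a universal constant as we need. We abbreviate $U_j:=U_{T_j}$.

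### A.1 Proposition 2.1

In this subsection we use nothing about the matrices $U_t$ except $\|U_t\|_F^2\le\kappa$. Norms and inner products of functions of $T$ are in $L^2(\nu)$. Define
$$
D_jF:=F-\mathbb E_\nu[F\mid T_{-j}],\qquad W(t\mid S):=e^{\ell(S+t)-\ell(S)},\qquad \nu^-(T_{-j}):=Z_0^{-1}e^{\ell(T_{-j})}\prod_{k\ne j}\pi(T_k),
$$
so that $\nu(T)=\nu^-(T_{-j})\,\pi(T_j)\,W(T_j\mid T_{-j})$.

**Lemma A.1 (one tree).** For every list $S$ and tree $t$:

(a) $\exp(\frac14\|U_t^\top v_S\|^2-\frac\kappa2)\le W(t\mid S)\le\exp(\|U_t^\top v_{S+t}\|^2)$.

(b) $e^{-2\kappa}a(S+t)\le a(S)\le e^{2\kappa}a(S+t)$.

(c) $\sum_{t'\in S}\|U_{t'}^\top v_S\|^2\le n$.

*Proof.* Put $H=U_t^\top A_S^{-1}U_t$ and $H'=U_t^\top A_{S+t}^{-1}U_t$. Both are positive semidefinite with trace at most $\kappa$. With $b=U_t^\top v_S$ and $b'=U_t^\top v_{S+t}$, the Woodbury identity gives
$$
\frac{Q_{S+t}}{Q_S}=1-\frac{b^\top(I+H)^{-1}b}{n},\qquad \frac{Q_S}{Q_{S+t}}=1+\frac{b'^\top(I-H')^{-1}b'}{n}.
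$$
Moreover, $W(t\mid S)=\det(I+H)^{-1/2}(Q_S/Q_{S+t})^{n/2}$ and $1\le\det(I+H)\le e^\kappa$. Part (a) follows from $1+x\le e^x$.

For (b), consider the seminorm $|w|:=\max_{t'}\|U_{t'}^\top w\|$. The identity $A_S^{-1}y-A_{S+t}^{-1}y=A_S^{-1}U_tU_t^\top A_{S+t}^{-1}y$ gives
$$
|A_S^{-1}y-A_{S+t}^{-1}y|\le\kappa\,|A_{S+t}^{-1}y|.
$$
Also $1\le Q_S/Q_{S+t}\le1+\kappa$, since $A_S\preceq A_{S+t}\preceq(1+\kappa)A_S$. These two bounds imply (b).

The sum in (c) is $v_S^\top(A_S-I)v_S\le v_S^\top A_Sv_S=n$. ∎

**Lemma A.2 (two trees).** Assume $a(T)\le4a_*$. Then $|J_{jk}|\le1$ for $j\neq k$, and for every $w\in\mathbb R^m$,
$$
\sum_{j\ne k}\Bigl[\sinh(J_{jk})\,w_jw_k+\sinh^2(J_{jk}/2)\,(w_j^2+w_k^2)\Bigr]\le\tfrac12\|w\|^2 .
$$

*Proof.* Drop the subscript $T$, and define
$$
V_j:=A^{-1/2}U_j(I-U_j^\top A^{-1}U_j)^{-1/2},\qquad u:=A^{1/2}v/\sqrt n,\qquad b_j:=\sqrt n\,V_j^\top u,\qquad G_{jk}:=V_j^\top V_k .
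$$
Then $\|u\|=1$, and
$$
\|V_j\|_F^2\le2\kappa,\qquad \sum_jV_jV_j^\top\preceq2I,\qquad \tau_j:=\|b_j\|^2\le32a_*^2 .
$$
Consequently $\|G_{jk}\|_F\le2\kappa$ and $\sum_k\|G_{jk}\|_F^2\le4\kappa$.

Fix $j\ne k$, and let $\Gamma=\begin{pmatrix}0&G_{jk}\\G_{jk}^\top&0\end{pmatrix}$ and $b=(b_j,b_k)$. The Woodbury identity gives $Q_{T_{-j}}/Q=1+\tau_j/n$ and $Q_{T_{-jk}}/Q=1+\tau_{jk}/n$, where
$$
\tau_{jk}=b^\top(I-\Gamma)^{-1}b=\tau_j+\tau_k+2b_j^\top G_{jk}b_k+O(a_*^2\|G_{jk}\|_F^2).
$$
Put $r_j:=(1+\tau_j/n)^{-1}$. By the matrix determinant lemma,
$$
J_{jk}=-\tfrac12\log\det(I-G_{jk}G_{jk}^\top)-\tfrac n2\log\bigl[r_jr_k(1+\tau_{jk}/n)\bigr].
$$
The first term is $O(\|G_{jk}\|_F^2)$. The square bracket equals $1-2e_{jk}/n$, where
$$
e_{jk}=M_{jk}+O(a_*^2\|G_{jk}\|_F^2),\qquad M_{jk}:=r_jr_k\Bigl(-b_j^\top G_{jk}b_k+\frac{\tau_j\tau_k}{2n}\Bigr).
$$

Let $z_j:=r_jV_jb_j$. Since $u^\top z_j=r_j\tau_j/\sqrt n$, we have exactly
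$$
M_{jk}=-z_j^\top\bigl(I-\tfrac12uu^\top\bigr)z_k .
$$
This formula, extended to $j=k$, defines a negative semidefinite matrix. Furthermore, $\|z_j\|^2\le64\kappa a_*^2$ and $\sum_kz_kz_k^\top\preceq64a_*^2I$. Hence
$$
|M_{jk}|\le C\kappa a_*^2,\qquad \sum_kM_{jk}^2\le C\kappa a_*^4,\qquad \sum_{j\ne k}M_{jk}w_jw_k\le C\kappa a_*^2\|w\|^2 .
$$

In particular, $e_{jk}$ and $J_{jk}$ are small. Put $E_{jk}:=a_*^2\|G_{jk}\|_F^2+M_{jk}^2$. Taylor expansion gives
$$
\sinh J_{jk}=M_{jk}+O(E_{jk}),\qquad \sinh^2(J_{jk}/2)=O(E_{jk}).
$$
The symmetric matrix $E$ has row sums at most $C\kappa a_*^4$. The sum in the statement is therefore at most $C\kappa a_*^4\|w\|^2\le\frac12\|w\|^2$. ∎

Let $\mathcal H:=\{T:a(T)>a_*\}$. Write $\operatorname{osc}_jF$ for the maximum minus the minimum of $F$ over $T_j$, with $T_{-j}$ fixed, and set
$$
\mathcal O(F):=\sum_j\sum_{T_{-j}}\nu^-(T_{-j})\,(\operatorname{osc}_jF)^2,\qquad \eta:=4e^{2-6\Lambda}\le30m^{-6}.
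$$

**Lemma A.3 (large scores).** For every $F$,
$$
\|F1_{\mathcal H}\|^2\le\frac4m\min\Bigl\{\sum_j\|D_jF\|^2,\;e^2\,\mathcal O(F)\Bigr\}+\eta\|F\|^2 .
$$

*Proof.* Call $t$ *light* for $T_{-j}$ if $W(t\mid T_{-j})\le e^2$. By Lemma A.1(c) and (A1), every $T$ has at least $m/2$ indices with $\|U_j^\top v_T\|^2\le2$. For these indices, $T_j$ is light by Lemma A.1(a).

If $T\in\mathcal H$, then $a(T_{-j})^2\ge32\Lambda$ for every $j$, by Lemma A.1(b). Thus
$$
\frac m2\|F1_{\mathcal H}\|^2\le\sum_j\ \sum_{T_{-j}:\,a(T_{-j})^2\ge32\Lambda}\nu^-(T_{-j})\sum_{t\text{ light}}\pi(t)W(t\mid T_{-j})F(t,T_{-j})^2 .
$$
For each $T_{-j}$ in this sum, the tree attaining the score has $\pi(t)W(t\mid T_{-j})\ge e^{7\Lambda-\kappa/2}\ge e^{6\Lambda}$. So the marginal probability satisfies $\nu(T_{-j})\ge e^{6\Lambda}\nu^-(T_{-j})$. The light trees, in contrast, have total weight $\sum_{t\text{ light}}\pi(t)W(t\mid T_{-j})\le e^2$.

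Now use $F^2\le2(D_jF)^2+2\,\mathbb E_\nu[F\mid T_{-j}]^2$. The first term contributes at most $2\sum_j\|D_jF\|^2$, and also at most $2e^2\mathcal O(F)$. The second contributes at most $2me^{2-6\Lambda}\|F\|^2$. ∎

*Proof of Proposition 2.1.* We may assume $|\mathcal T|\ge2$. Let $\mathcal L:=\sum_jD_j$. We first show that $1/4$ is not an eigenvalue of $\mathcal L$.

**Step 1: expanding the square.** Write $w_j:=D_jF$. Then
$$
\|\mathcal LF\|^2=\langle F,\mathcal LF\rangle+\sum_{j\ne k}\mathbb E_\nu[w_jw_k].
$$
Call the pair $(j,k)$ *good* at $T$ if $a(T_{-jk})\le3a_*$. This depends only on $T_{-jk}$. For good pairs, let $\Theta_{jk}$ be the summand in Lemma A.2. For other pairs, let $\Theta_{jk}:=-w_jw_k$.

By (2), the law of $(T_j,T_k)$ given $T_{-jk}$ is proportional to $e^{J_{jk}}$ times a product measure. Lemma A.4 therefore gives $\mathbb E_\nu[w_jw_k]\ge-\mathbb E_\nu\Theta_{jk}$.

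We bound $\sum_{j\ne k}\Theta_{jk}$ pointwise, using Lemma A.1(b):

- If $a(T)\le\frac52a_*$, all pairs are good, and the sum is at most $\frac12\sum_jw_j^2$ by Lemma A.2.
- Otherwise, we use $\Theta_{jk}\le w_j^2+w_k^2$, which bounds the sum by $2m\sum_jw_j^2$. For a good pair this inequality holds because $a(T)\le4a_*$, so $|J_{jk}|\le1$.

Let $\mathcal H':=\{a>2a_*\}$. If $a(T)>\frac52a_*$, every configuration agreeing with $T$ outside coordinate $j$ lies in $\mathcal H'$. Since a conditional variance is at most a conditional second moment,
$$
\mathbb E_\nu\bigl[w_j^2\,1\{a>\tfrac52a_*\}\bigr]\le\|F1_{\mathcal H'}\|^2 .
$$
We conclude that
$$
\|\mathcal LF\|^2\ge\tfrac12\langle F,\mathcal LF\rangle-2m^2\|F1_{\mathcal H'}\|^2 . \tag{3}
$$

**Step 2: decay of eigenfunctions.** The Markov operator $\mathcal R:=I-\mathcal L/m$ is positive semidefinite. For $F$ supported on $\mathcal H$, Lemma A.3 gives
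$$
\langle F,\mathcal RF\rangle\le\Bigl(1-\frac{1-\eta}4\Bigr)\|F\|^2\le0.76\,\|F\|^2 .
$$
Hence $\|1_{\mathcal H}\mathcal R1_{\mathcal H}\|\le0.76$.

Replacing one tree changes the score by a factor of at most $e^{4\kappa}$. A path starting in $\mathcal H'$ thus stays in $\mathcal H$ for $r:=\lfloor\log2/(4\kappa)\rfloor$ steps, which means
$$
1_{\mathcal H'}\mathcal R^r=1_{\mathcal H'}(1_{\mathcal H}\mathcal R1_{\mathcal H})^r .
$$
Suppose $\mathcal LF=F/4$ and $\|F\|=1$. Then $\mathcal RF=(1-\frac1{4m})F$, so
$$
\|F1_{\mathcal H'}\|\le\Bigl(\frac{0.76}{15/16}\Bigr)^r\le(5/6)^r .
$$
Because $\kappa\le c_0/\log m$, we have $2m^2(5/6)^{2r}<1/16$ for small $c_0$. Then (3) gives $1/16>1/8-1/16$, a contradiction.

**Step 3: continuity.** Replace every $U_t$ by $sU_t$, with $s\in[0,1]$. The preceding argument applies for each $s$. The second smallest eigenvalue of the finite matrix $\mathcal L$ is continuous in $s$. At $s=0$ it equals $1$, because $\nu$ is then a product measure. It never equals $1/4$, so it exceeds $1/4$ at $s=1$. ∎

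### A.2 Theorem 2.2

Norms of functions are now in $L^2(\mu)$. Write $\omega:=\sigma^{-2}$, and let $k(T)\le mL$ be the total number of leaves. The posterior density is
$$
\mu(T,\beta,\omega)=Z^{-1}\prod_j\pi(T_j)\,\Bigl(\frac{\omega}{2\pi}\Bigr)^{k(T)/2}\omega^{n/2-1}\exp\Bigl\{-\frac\omega2\bigl(\|\beta\|^2+\|y-f\|^2\bigr)\Bigr\}. \tag{4}
$$

Let $P_0$ be the update of $\sigma$, which is an orthogonal projection. Let $\Pi_j$ be conditional expectation given everything except $\beta_j$. The update of tree $j$ is $P_j=\Pi_jK_j\Pi_j$, where $K_j$ is a lazy reversible Metropolis–Hastings kernel. Thus $P_j$ is self-adjoint and $0\preceq P_j\preceq\Pi_j$. Define
$$
\mathcal E(F):=\sum_{j=0}^m\langle F,(I-P_j)F\rangle .
$$

**Step 1: variance is controlled by oscillations.** Let $F=F(T)$ have mean zero. In $\|D_jF\|^2$, the lists $T_{-j}$ all of whose completions lie in $\mathcal H$ contribute at most $\|F1_{\mathcal H}\|^2$.

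For any other list, every completion has squared score at most $2a_*^2$. Lemma A.1(a) then gives $\nu(T_{-j})\le e^{2a_*^2}\nu^-(T_{-j})$. By Proposition 2.1 and Lemma A.3,
$$
\|F\|^2\le4e^{2a_*^2}\mathcal O(F)+4m\|F1_{\mathcal H}\|^2\le(4e^{2a_*^2}+16e^2)\,\mathcal O(F)+4m\eta\|F\|^2 .
$$
Since $4m\eta\le1/2$, we obtain $\operatorname{Var}_\nu F\le e^{C\Lambda}\mathcal O(F)$.

**Step 2: oscillations are controlled by the sampler.** Let $\mu^-$ be the expression (4) with tree $j$ deleted and the same constant $Z$. Its integral over $(\beta_{-j},\omega)$ is $\nu^-(T_{-j})$.

Put $y':=y-\sum_{i\ne j}U_i\beta_i$. Integrating (4) over $\beta_j$, with $T_j=t$, gives
$$
\mu^-\,\pi(t)\det(I+U_t^\top U_t)^{-1/2}\exp\Bigl\{\frac\omega2\,y'^\top U_t(I+U_t^\top U_t)^{-1}U_t^\top y'\Bigr\}\ \ge\ e^{-\kappa/2}\pi(t)\,\mu^- .
$$
The stationary flow of a Metropolis–Hastings kernel along an edge is the minimum of the two proposed flows. For every grow or prune edge it is therefore at least $e^{-2\Lambda-1}\mu^-$.

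Any two trees are joined by a simple path of at most $2L$ such edges. By Cauchy–Schwarz, $\mathcal O(F)\le2Le^{2\Lambda+1}\mathcal E(F)$ for $F=F(T)$.

**Step 3: general functions.** For $F\in L^2(\mu)$, put $\bar F:=\mathbb E[F\mid T]$. Lemma A.5 and $P_j\preceq\Pi_j$ give $\|F-\bar F\|^2\le CmL\,\mathcal E(F)$. Also
$$
\mathcal E(\bar F)\le2\mathcal E(F)+2(m+1)\|F-\bar F\|^2 .
$$
Applying Steps 1 and 2 to $\bar F$, and using $mL\le e^\Lambda$,
$$
\operatorname{Var}_\mu F=\|F-\bar F\|^2+\operatorname{Var}_\nu\bar F\le e^{C\Lambda}\mathcal E(F). \tag{5}
$$

**Step 4: a full sweep.** Let $F$ have mean zero. Set $F_{-1}=F$ and $F_j=P_jF_{j-1}$. Write $\alpha_j=\|F_{j-1}\|^2-\|F_j\|^2$ and $\alpha=\sum_j\alpha_j$. Since $0\preceq P_j\preceq I$,
$$
\|F_{j-1}-F_j\|^2\le\langle F_{j-1},(I-P_j)F_{j-1}\rangle\le\alpha_j .
$$
Hence $\|F-F_{j-1}\|^2\le(m+1)\alpha$, and $\mathcal E(F)\le2\alpha+2(m+1)^2\alpha$. By (5),
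$$
\|P_m\cdots P_0F\|^2\le(1-e^{-C\Lambda})\|F\|^2 . \tag{6}
$$
By self-adjointness, $P_m\cdots P_0$ is the action of one sweep on densities relative to $\mu$.

**Step 5: the first sweep.** Both the posterior and the sampler are equivariant under rescaling of $y$, so assume $\|y\|=1$. The first update draws $\omega\sim\chi^2_{n+m}$, whose density is at most $\omega^{(n+m)/2-1}e^{-\omega/2}$.

Each $\beta_j$ is then drawn from a Gaussian. Let $\xi_j$ be its standardised innovation and $k_j$ its dimension. The density of this draw is at most $(\omega/2\pi)^{k_j/2}e^{\kappa/2-\|\xi_j\|^2/2}$.

The Gaussian is centred at the minimiser of $\|\beta\|^2+\|y-f\|^2$ over $\beta_j$, and the previous value of $\beta_j$ was zero. The draw therefore increases this quantity by at most $\|\xi_j\|^2/\omega$. At the end of the sweep,
$$
\omega\bigl(\|\beta\|^2+\|y-f\|^2\bigr)\le\omega+\sum_j\|\xi_j\|^2 .
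$$

Bound the probabilities of the tree moves by one, and compare with (4). The density $h_1$ after one sweep, relative to $\mu$, satisfies $h_1\le Ze^{m(\Lambda+1)}\omega^{m/2}$.

Since $Q_T\ge(1+m\kappa)^{-1}$, we have $Z\le\Gamma(n/2)(2+2m\kappa)^{n/2}\le e^{Cm\Lambda}$. Under the law after one sweep, $\mathbb E\,\omega^{m/2}\le(Cm)^{m/2}$. Taking the expectation of $h_1$ under that law gives $\|h_1\|^2\le e^{Cm\Lambda}$.

By (6), the total variation distance after $N$ sweeps is at most $\exp\{Cm\Lambda-\frac12(N-1)e^{-C\Lambda}\}$. The theorem follows after enlarging $C$. ∎

### A.3 Theorem 3.1

By Theorem 2.2 with $\delta=e^{-\Lambda}$, it suffices to treat an exact posterior draw. By scale equivariance, take $\sigma_0=1$. Note that $1<\Lambda\le\Delta\le c_1n$, so a small $c_1$ forces $n$ to be large.

**Step 1: a comparison ensemble.** We use Maurey's rounding argument. Let $\theta$ attain the minimum in $\Delta$, and put $s:=\sqrt{g\Lambda}=\Lambda/\lambda\le1\le\lambda$. Round the coefficients independently and without bias to adjacent multiples of $s$. This preserves $\|\theta\|_1$ in expectation, and adds at most $s\|\theta\|_1$ to the expected squared error.

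So there is $\theta^*\in(s\mathbb Z)^{\mathcal B}$ such that $f^*:=\sum_B\theta_B^*\varphi_B$ satisfies
$$
\|f_0-f^*\|^2+\lambda\|\theta^*\|_1\le2\Delta .
$$
For each $B$, take $|\theta_B^*|/s$ copies of a tree having $B$ as a leaf. This uses $k:=\|\theta^*\|_1/s\le2\Delta/\Lambda\le m$ trees. Complete them with one-leaf trees to an ensemble $T^*$.

Giving each selected leaf the coefficient $\pm s/\sqrt g=\pm\sqrt\Lambda$ represents $f^*$ by a vector $\beta^*$. Using (A3),
$$
\|\beta^*\|^2=k\Lambda\le2\Delta,\qquad \prod_j\pi(T_j^*)\ge\tfrac14e^{-2\Delta},\qquad \log\det A_{T^*}\le\log(1+mg)+k\kappa\le C\Delta . \tag{7}
$$

**Step 2: the noise.** Let $\varepsilon^\circ$ be $\varepsilon$ minus its average. Since $|\mathcal B|\le L|\mathcal T|\le e^{2\Lambda}$, with probability at least $1-Ce^{-\Lambda}$,
$$
\max_B|\langle\varepsilon^\circ,\varphi_B\rangle|\le3\sqrt\Lambda,\qquad \|\varepsilon-\varepsilon^\circ\|\le3\sqrt\Lambda,\qquad \bigl|\|\varepsilon^\circ\|^2-n\bigr|\le n/1000 .
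$$
Fix such an $\varepsilon$, and write $r:=y-f^*=\varepsilon^\circ+r'$. Then $\|r'\|^2\le22\Delta$ and $|\langle\varepsilon^\circ,f^*\rangle|\le6\Delta$. For small $c_1$, it follows that
$$
\|r\|^2,\ \|\varepsilon^\circ\|^2,\ \langle\varepsilon^\circ,y\rangle\ \in[0.99n,\,1.01n]. \tag{8}
$$

Put $\rho:=1/\sigma$ and $h:=f/\sigma$. The prior of $h$ does not depend on $\rho$; denote its expectation by $\mathbb E_h$. For the one-leaf tree, $U_t^\top\varepsilon^\circ=0$. For every other tree, $\|U_t^\top\varepsilon^\circ\|^2\le9\kappa\Lambda$. So (A2) and (A3) give, for $0\le\rho\le2$,
$$
\mathbb E_he^{\rho\langle\varepsilon^\circ,h\rangle}=\Bigl(\sum_t\pi(t)e^{\rho^2\|U_t^\top\varepsilon^\circ\|^2/2}\Bigr)^m\le\Bigl(1+\frac{e^{18\kappa\Lambda}-1}m\Bigr)^m\le e . \tag{9}
$$

**Step 3: the range $\rho\le2$.** Relative to the prior of $h$ and Lebesgue measure in $\rho$, the unnormalised posterior density is
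$$
\rho^{n-1}e^{-\|\rho y-h\|^2/2}=\chi(\rho)\,e^{\Psi},
$$
where
$$
\chi(\rho):=\rho^{n-1}e^{-\rho^2\|r\|^2/2},\qquad \Psi:=\rho\langle r,\zeta\rangle-\tfrac12\|\zeta\|^2,\qquad \zeta:=h-\rho f^* .
$$

For a lower bound, keep only the ensemble $T^*$, and shift its standard Gaussian coefficient vector by $\rho\beta^*$. The remaining linear terms in the exponent can only increase the integral, by symmetry and $\cosh\ge1$. With (7), this gives
$$
\mathbb E_he^\Psi\ge\prod_j\pi(T^*_j)\;e^{-\rho^2\|\beta^*\|^2/2}(\det A_{T^*})^{-1/2}\ge e^{-C\Delta}. \tag{10}
$$

For an upper bound, use $\rho\langle r',\zeta\rangle\le\rho^2\|r'\|^2+\frac14\|\zeta\|^2$ to obtain $\Psi\le\rho\langle\varepsilon^\circ,h\rangle+C\Delta-\frac14\|\zeta\|^2$. By (9),
$$
\mathbb E_he^{\Psi+\|\zeta\|^2/4}\le e^{C\Delta}. \tag{11}
$$

Let $X:=\int_0^\infty\chi$. Under the density $\chi/X$, the variable $\rho^2\|r\|^2$ is $\chi_n^2$. By (8), this density gives mass at most $2e^{-cn}\le1/2$ to $\rho\notin[1/2,2]$. So by (10), the posterior normalising constant is at least $\frac12Xe^{-C\Delta}$. Then (11) gives, for a large universal $C'$,
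$$
\mu\bigl(\rho\le2,\ \|\zeta\|^2>C'\Delta\bigr)\le2e^{-\Delta},\qquad \mu(\rho<1/2)\le4e^{C\Delta-cn}.
$$

**Step 4: the range $\rho>2$.** Apply $-\frac12\|w\|^2\le-2\langle\varepsilon^\circ,w\rangle+2\|\varepsilon^\circ\|^2$ to $w=\rho y-h$. By (8) and (9), the unnormalised mass of this range is at most
$$
e\int_2^\infty e^{n(\log\rho-1.98\rho+2.02)}\,d\rho\le Ce^{-1.2n}.
$$
Also $X\ge\int_1^{1.1}\chi\ge0.1\,e^{-0.62n}$. Hence $\mu(\rho>2)\le Ce^{C\Delta-n/2}$.

For small $c_1$, the three exceptional probabilities in Steps 3 and 4 sum to at most $Ce^{-\Lambda}$. Outside these events, $\sigma\in[1/2,2]$ and $\|f-f^*\|^2=\|\zeta\|^2/\rho^2\le4C'\Delta$. This proves the first two conclusions.

**Step 5: subgroup averages.** Lemma A.3 with $F=1$ gives $\nu(\mathcal H)\le\eta$. Outside $\mathcal H$, every $B\in\mathcal B$ satisfies
$$
|\langle A_T^{-1}y,\varphi_B\rangle|\le\sqrt{Q_T/n}\;a_*/\sqrt g=8\lambda\sqrt{Q_T/n}.
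$$
Given $T$, we have $Q_T/\sigma^2\sim\chi_n^2$. So $Q_T\le2n\sigma^2$ except with probability $e^{-cn}$.

Given $(T,\sigma)$, the vector $y-f$ is Gaussian with mean $A_T^{-1}y$ and covariance $\sigma^2(I-A_T^{-1})\preceq\sigma^2I$. A union bound gives $\max_B|\langle y-f,\varphi_B\rangle|\le C\sigma\lambda$ with probability at least $1-Ce^{-\Lambda}$. Combining this with $\sigma\le2$ and $|\langle\varepsilon,\varphi_B\rangle|\le6\sqrt\Lambda\le6\lambda$ finishes the proof. ∎

### A.4 Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* Put $\bar\gamma:=\max\{\gamma,2\}$, and consider one component $h1_D$. At level $j\ge0$, partition coordinate $i\in V$ into dyadic intervals of length $2^{-\lceil j/s_i\rceil}$. These partitions are nested. Level $j$ has at most $2^{d+j\bar\gamma}$ cells, and $h$ oscillates by at most $d2^{-j}$ on each.

Choose a point in each cell, and let $h_j$ take the value of $h$ at that point throughout the cell. Then $\|h-h_J\|_\infty\le d2^{-J}$. The telescoping sum
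$$
h_J1_D=h_01_D+\sum_{j=1}^J(h_j-h_{j-1})1_D
$$
is a combination of indicators of boxes in $\mathcal B$, after empty boxes are discarded. Its level-$j$ coefficients are at most $2d2^{-j}$ in absolute value.

The boxes at a given level are disjoint, so Cauchy–Schwarz gives $\sum_B\sqrt{|B|}\le\sqrt{n\,2^{d+j\bar\gamma}}$ at level $j$. Summing over levels and components, we find $\theta$ with
$$
\bigl\|f_0-\sum_B\theta_B\varphi_B\bigr\|^2\le nR^2d^24^{-J},\qquad \|\theta\|_1\le2^{1+d/2}dR\sqrt n\,(J+1)\,2^{J(\bar\gamma/2-1)} .
$$
Taking $2^J\asymp n^{1/(2+\bar\gamma)}$ gives $\Delta/n=O(\lambda\,n^{-2/(2+\bar\gamma)}\log n)$. This tends to zero, so Theorem 3.1 applies.

For the lower bound with $\gamma\ge2$, the class contains a univariate Hölder ball of exponent $1/\gamma$. Its minimax rate on the equispaced design is $n^{-2/(2+\gamma)}$ (Tsybakov, 2009, chapter 2).

For the lower bound with $\gamma<2$ and $p\ge\sqrt n$, let $k=\lfloor\sqrt n\rfloor$, and let $n'\in(n/2,n]$ be a power of two. Using a Hadamard matrix, choose the design so that the vectors $x^{(i)}-\frac12$, $i\le k$, are orthogonal, equal to $\pm\frac12$ on $n'$ points and zero elsewhere.

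The functions $\frac Rk\sum_{i\le k}\pm(x^{(i)}-\frac12)$ belong to $\mathcal F(\gamma,R)$. They form a $k$-dimensional hypercube whose side length is of order $R$. Under uniformly random signs, the $k$ testing problems are independent, and each has error probability bounded away from zero. Every estimator therefore has mean squared error at least of order $k/n\asymp n^{-1/2}$. ∎

*Proof of Corollary 3.3.* On a lattice cube of side $b$, the $\ell^1$ distance of a function from its average is at most $b$ times its total variation in that cube. This is immediate on a line, and follows in general by averaging one coordinate at a time.

Expand $f_0$ exactly as its global average plus, for each dyadic cube $B$, the indicator of $B$ times the difference between the averages on $B$ and on its parent. The cubes of side $b$ contribute at most
$$
b^{-p/2}\cdot2b\operatorname{TV}(f_0)\le2\operatorname{TV}(f_0)
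$$
to $\|\theta\|_1$. Thus $\|\theta\|_1\le R\sqrt n+2Rn^{1-1/p}\log_2n$, and Theorem 3.1 applies. ∎

### Auxiliary results

**Lemma A.4 (two-site inequality).** Let $(X,Y)$ have a law proportional to $e^{J(x,y)}$ times a positive product measure on a finite space. For a function $F$, put $F_1:=F-\mathbb E[F\mid Y]$ and $F_2:=F-\mathbb E[F\mid X]$. Then
$$
\mathbb E[F_1F_2]\ge-\mathbb E\bigl[\sinh(J)F_1F_2+\sinh^2(J/2)(F_1^2+F_2^2)\bigr].
$$

*Proof.* Let $\mathbb E_0$ denote expectation under the product measure. Let $\Pi$ be the product of the commuting projections $I-\mathbb E_0[\,\cdot\mid X]$ and $I-\mathbb E_0[\,\cdot\mid Y]$.

The functions $G_i:=e^JF_i$ satisfy $\mathbb E_0[G_1\mid Y]=\mathbb E_0[G_2\mid X]=0$. Also $\Pi(F_1-F_2)=0$, because $F_1-F_2$ is a function of $X$ plus a function of $Y$. Hence
$$
\mathbb E_0[G_1G_2]=\mathbb E_0[\Pi G_1\,\Pi G_2]\ge-\tfrac14\mathbb E_0\bigl[(\Pi(G_1-G_2))^2\bigr]\ge-\tfrac14\mathbb E_0\bigl[(e^J-1)^2(F_1-F_2)^2\bigr].
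$$
Equivalently, $\mathbb E[e^JF_1F_2]\ge-\mathbb E[\sinh^2(J/2)(F_1-F_2)^2]$. Expand the square, and use $e^J-2\sinh^2(J/2)=1+\sinh J$. ∎

**Lemma A.5 (leaves and variance).** In the notation of Appendix A.2,
$$
\|F-\mathbb E[F\mid T]\|^2\le CmL\Bigl(\|F-P_0F\|^2+\sum_{j=1}^m\|F-\Pi_jF\|^2\Bigr).
$$

*Proof.* Condition on $T$ throughout. Put $U=[U_1,\dots,U_m]$, $\Omega=I+U^\top U$ and $k=k(T)$.

*Leaves.* We follow the Gaussian argument of Amit (1996). Given $\omega$, the whitened vector $\sqrt\omega\,\Omega^{1/2}(\beta-\Omega^{-1}U^\top y)$ is standard Gaussian. The operator $\Pi_j$ averages it over a subspace. The orthogonal projections $p_j$ onto these subspaces satisfy
$$
\sum_jp_j=\Omega^{1/2}\operatorname{diag}(\Omega_{11},\dots,\Omega_{mm})^{-1}\Omega^{1/2}\succeq\frac{\Omega}{1+\kappa}\succeq\frac I2 .
$$
On Hermite polynomials of degree $r\ge1$, identified with symmetric tensors, $I-\Pi_j$ acts as
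$$
I-(I-p_j)^{\otimes r}\succeq p_j\otimes I^{\otimes(r-1)}.
$$
Summing over $j$, the function $G:=\mathbb E[F\mid\omega]$ satisfies
$$
\|F-G\|^2\le2\sum_j\|F-\Pi_jF\|^2 . \tag{12}
$$

*Variance.* We use the conductance argument of Lovász & Simonovits (1993). Let $K$ be the reversible chain on $x=\log\omega$ that draws $\beta$ given $\omega$, and then $\omega$ given $\beta$.

The laws of $\beta$ given $x$ and $x'$ have KL divergence at most $k(x-x')^2/2$ when $|x-x'|\le1$. By Pinsker's inequality, $K(x,\cdot)$ and $K(x',\cdot)$ are within total variation $1/2$ whenever $|x-x'|\le k^{-1/2}$.

The stationary law $\mathbb P$ is a translate of $\log\chi_n^2$, which is log-concave with variance at most one. Such a law on the line has Cheeger constant at least a universal $c>0$ (Bobkov, 1999).

For a measurable set $S$, let
$$
S_1=\{x\in S:K(x,S^c)<\tfrac14\},\qquad S_2=\{x\notin S:K(x,S)<\tfrac14\},
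$$
and let $S_3$ be the rest of the line. The stationary flow out of $S$ is at least $\mathbb P(S_3)/8$. The sets $S_1$ and $S_2$ are at distance at least $k^{-1/2}$.

Either $S_3$ contains half the mass of $S$ or of $S^c$, or the Cheeger bound applies to $S_1$ and $S_2$. In both cases,
$$
\mathbb P(S_3)\ge ck^{-1/2}\min\{\mathbb P(S),\mathbb P(S^c)\}.
$$
So $K$ has conductance at least $ck^{-1/2}$. The spectral gap of a reversible chain is at least a universal constant times its squared conductance (Lawler & Sokal, 1988). Therefore
$$
\operatorname{Var}G\le Ck\,\langle G,(I-K)G\rangle=Ck\,\|G-P_0G\|^2\le2Ck\bigl(\|F-P_0F\|^2+\|F-G\|^2\bigr).
$$
Finally, combine $\operatorname{Var}F=\|F-G\|^2+\operatorname{Var}G$ with (12) and $k\le mL$, and average over $T$. ∎
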